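\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Restless $\varphi$-mixing bandits:\\ the slow scenario begins at logarithmic rates}
\author{Claude}
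\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider restless bandits with $K$ stationary arms whose $\varphi$-mixing coefficients are bounded by a non-increasing sequence $\Phi$. For $\Phi(n)=n^{-\alpha}$ with $\alpha<1/2$, the pseudo-regret bound of Zadorozhnyi, Blanchard and Carpentier grows like $T^{1-\alpha}$. We show how far it can be improved. Provided that $\Phi$ falls below $1/2$ at some lag, the minimax pseudo-regret is
\[
\sqrt{KT}+\sqrt{T}\exp\Big(\Theta\Big(\sum_{1\le j\le\log_2T}\Phi(2^j)/\sqrt{j}\Big)\Big)
\]
up to constant factors, and otherwise it is linear in $T$. Every polynomial mixing rate therefore gives the same order of regret as independent rewards. Dependence starts to matter at the rate $(\log n)^{-1/2}$, and its price never exceeds a factor $\exp(O(\sqrt{\log T}))$ unless learning is impossible. The lower bound comes from an explicit binary process which amplifies an undetectable bias through many time scales. The upper bound is attained without knowledge of $\Phi$.
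\end{abstract}

\noindent\textbf{Keywords:} Multi-armed bandits, $\varphi$-mixing processes, minimax lower bounds, Hoeffding's inequality.

\section{Introduction}\label{sec:intro}

A learner faces $K\ge2$ arms during $T>K$ rounds. In round $t$ it picks an arm $I_t$ and sees the outcome $X_t^{I_t}$. Each arm evolves as a stationary process whether or not it is observed, and the learner is compared with the arm of largest stationary mean. For independent outcomes the worst-case regret is of order $\sqrt{KT}$ \citep{Auer02,Audibert09}. We ask how slowly the memory of the arms may fade before this order changes, and what replaces it afterwards.

Restless bandits with unknown Markov dynamics were analysed by \citet{Ortner14}. Beyond Markov chains, a standard assumption is $\varphi$-mixing. For $\varphi(n)\le n^{-\alpha}$ with small $\alpha$, \citet{Audiffren15} state a regret bound of order $\Delta^{1-2/\alpha}\log^{1/\alpha}T$, where $\Delta$ is the smallest gap. \citet{Gruene19} point out a difficulty with random sampling times in that analysis, and prove logarithmic regret when $\sum_n\varphi(n)<\infty$. The closest work is that of \citet{Zadorozhnyi19}, who treat the larger class of weak $\cC$-mixing processes. They find a fast scenario, $\alpha>1/2$, which behaves like the independent one, and a slow scenario, $\alpha<1/2$. In the latter their problem-dependent bound acquires the term $\Delta^{1-1/\alpha}\log^{1/(2\alpha)}T$, and their problem-independent bound the term $T^{1-\alpha}\log^{1/(2\alpha)}T$. To our knowledge these remain the best pseudo-regret bounds in the literature for slowly $\varphi$-mixing arms. Later work has dealt with linear bandits under mixing assumptions \citep{Khaleghi24,Abeles25}.

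\citet{Zadorozhnyi19} also give a lower bound of order $T^{1-\alpha}$. Its arms stay frozen at a random initial value, so it does not apply to $\varphi$-mixing arms, for which we know of no lower bound beyond the independent one.

We show that in the $\varphi$-mixing case the regret is governed by
\begin{equation}\label{eq:Lambda}
\Lambda(T):=\sum_{1\le j\le\log_2T}\frac{\Phi(2^j)}{\sqrt j},
\end{equation}
where $\Phi$ bounds the mixing coefficients. For every $\Phi$ we construct binary arms on which no strategy has worst-case regret below $\sqrt T e^{\Lambda(T)/800}/81$. Conversely, one algorithm has regret $O(\sqrt{KT}+\sqrt Te^{C\Lambda(T)})$ for all $\Phi$ that fall below $1/2$. The terms $T^{1-\alpha}$ and $\Delta^{1-1/\alpha}$ thus disappear for every $\alpha>0$. There still is a slow scenario, and its critical exponent is again $1/2$, but it is an exponent of $\log n$ rather than of $n$. Our two bounds differ in the constant which multiplies $\Lambda(T)$; we do not determine this constant.

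Section~\ref{sec:setting} fixes the model and states the concentration inequality we need. Section~\ref{sec:upper} gives the algorithm and its regret bounds, and Section~\ref{sec:lower} gives the construction and the lower bounds. Section~\ref{sec:discussion} lists the resulting regimes and relates them to earlier work. The proofs are in the appendix.

\section{Setting and preliminaries}\label{sec:setting}

Write $[K]=\{1,\dots,K\}$. Arm $k\in[K]$ is a strictly stationary process $(X^k_t)_{t\in\mathbb Z}$ with values in $[0,1]$ and mean $\mu_k$. Let $\mu_\star=\max_k\mu_k$ and $\Delta_k=\mu_\star-\mu_k$, and let $\cF_t$ be generated by all arms up to time $t$. A strategy chooses $I_t$ from its earlier observations and from internal randomness independent of the arms. As in \citet{Zadorozhnyi19}, it is evaluated by its pseudo-regret
\[
R(T)=\E\sum_{t=1}^T\Delta_{I_t},
\]
which we simply call the regret.

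\subsection{Dependency assumption}

A \emph{rate} is a non-increasing function $\Phi:\{1,2,\dots\}\to[0,1]$. It need not tend to zero.

\begin{definition}\label{def:class}
A bandit belongs to $\cM_\Phi$ if, for all $k\in[K]$, $t\in\mathbb Z$ and $n\ge1$,
\begin{equation}\label{eq:phi}
|\P(B\mid\cF_t)-\P(B)|\le\Phi(n)\quad\text{a.s., for every }B\in\sigma(X^k_s:s\ge t+n).
\end{equation}
The minimax regret $R^*_\Phi(K,T)$ is the infimum over strategies of the supremum of $R(T)$ over $\cM_\Phi$.
\end{definition}

For a single process with its own filtration, the smallest possible right-hand side in \eqref{eq:phi} is the usual coefficient $\varphi(n)$. The class contains independent arms with $\varphi\le\Phi$, as well as the jointly $\varphi$-mixing arms of \citet{Gruene19}. Our upper bounds assume only that
\begin{equation}\label{eq:A}
\Phi(n_0)\le\varphi_0<1/2\qquad\text{for some }n_0\ge1.
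\end{equation}
If $\Phi(n)\to0$, one can always take $\varphi_0=1/4$.

\begin{remark}
The $\cC$-mixing coefficients test the past against one future outcome, while \eqref{eq:phi} tests it against the whole future of an arm. A function on $[0,1]$ with Lipschitz constant or total variation at most one has oscillation at most one. For both of these seminorms, every arm of a bandit in $\cM_\Phi$ is therefore $\cC$-mixing with coefficients at most $\Phi$.
\end{remark}

\subsection{Concentration toolbox}

Hoeffding's inequality holds for $\varphi$-mixing sequences, up to constants, if $\sum_n\varphi(n)<\infty$ \citep{Rio00}. The inequality of \citet{Peligrad07} relaxes this to $\sum_n\varphi(n)/\sqrt n<\infty$, and it is the origin of the threshold $\alpha=1/2$ in \citet{Zadorozhnyi19}. We replace it by the following result.

\begin{theorem}\label{thm:hoeffding}
Assume \eqref{eq:A}. There is a constant $C\ge1$, depending only on $\varphi_0$, such that with
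\[
v(n):=Cn_0^6\,e^{C\Lambda(n)}
\]
every bandit in $\cM_\Phi$ satisfies, for all $k$, $t$, $n\ge1$ and $x\ge0$,
\[
\P\Big(\Big|\sum_{s=t+1}^{t+n}(X^k_s-\mu_k)\Big|\ge x\,\Big|\,\cF_t\Big)\le2\exp\Big(-\frac{x^2}{n\,v(n)}\Big)\quad\text{a.s.}
\]
\end{theorem}

The factor $1/\sqrt j$ in \eqref{eq:Lambda} arises as follows. When a block of length $2^j$ is doubled, the variance per observation is multiplied by $1+\rho_j$, where $\rho_j$ is the correlation of the two halves. Stationarity forces well-separated scales to be almost independent. The scales $J\le j<2J$ then act as about $J$ independent tests of whether the future depends on the past, and together they detect an average correlation much smaller than any one of them could. This limits $\sum_{J\le j<2J}\rho_j$ to about $\sqrt J\,\Phi(2^{J/2})$.

\section{Algorithm and regret upper bounds}\label{sec:upper}

Algorithm~\ref{alg} is an index policy which works in batches. Every arm has a level, recording how accurately it has been estimated, and an optimistic index, rounded to that accuracy. Rounding creates ties, and tied arms are sampled together in random order. A batch lasts at least $m$ times as long as the sampling of a single arm would require, which reduces the effect of dependence by a factor $m$.

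The dyadic accuracies come from \citet{Auer10}, the use of fresh batches from \citet{Gruene19}, and the interleaving of arms from \citet{Zadorozhnyi19}. As in \citet{Audibert09}, we avoid a logarithmic loss by lowering the confidence level as the accuracy approaches $\sqrt{K/T}$.

\begin{algorithm}[ht]
\caption{\textsc{Shuffled Batch UCB}}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} an integer $m\ge1$ and numbers $\kappa_\ell\ge1$, $\ell\ge0$.
\State \textbf{Initialize:} $\theta_\ell=2^{-\ell}$ and $T_\ell=\lceil\kappa_\ell\theta_\ell^{-2}\rceil$; every arm has level $\ell_k=0$ and index $\nu_k=1$.
\Repeat
\State Let $\nu=\max_k\nu_k$, $\ \ell=\min\{\ell_k:\nu_k=\nu\}$ and $B=\{k:\nu_k=\nu,\ \ell_k=\ell\}$.
\State Pull each arm of $B$ exactly $T_{\ell+1}\lceil m/|B|\rceil$ times, with all pulls in uniformly random order.
\For{$k\in B$}
\State Let $\hat\mu_{k,\ell+1}$ be the average outcome of arm $k$ in this batch.
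\State $\ell_k\gets\ell+1$ and $\nu_k\gets\min\big\{\nu_k,\ \theta_{\ell+1}\big(\lceil\hat\mu_{k,\ell+1}/\theta_{\ell+1}\rceil+1\big)\big\}$.
\EndFor
\Until{$T$ pulls have been made (the last batch may be interrupted).}
\end{algorithmic}
\end{algorithm}

In the next two theorems we assume \eqref{eq:A}, the bandit is any element of $\cM_\Phi$, and $C'$ is an absolute constant.

\begin{theorem}[Problem-dependent upper bound]\label{thm:dep}
With $m=1$ and $\kappa_\ell=12(1+v(T))\log T$, Algorithm~\ref{alg} satisfies
\[
R(T)\le C'\,v(T)\sum_{k:\Delta_k>0}\frac{\log T}{\Delta_k}.
\]
\end{theorem}

\begin{theorem}[Problem-independent upper bound]\label{thm:indep}
With $m=\lceil\sqrt K\,\rceil$ and $\kappa_\ell=\max\{1,\theta_\ell\sqrt{T/K}\}^{1/2}$, Algorithm~\ref{alg} satisfies
\[
R(T)\le C'\big(\sqrt{KT}+v(T)^3\sqrt T\big).
\]
\end{theorem}

The tuning in Theorem~\ref{thm:indep} involves only $K$ and $T$.

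\section{Lower bounds for the regret}\label{sec:lower}

Independent arms belong to every class $\cM_\Phi$, so $R^*_\Phi(K,T)\ge c\sqrt{KT}$ for an absolute constant $c>0$ \citep{Auer02}. Our main result shows that the second term of Theorem~\ref{thm:indep} has the right form too.

\begin{theorem}[Problem-independent lower bound]\label{thm:lower}
For every rate $\Phi$, every $K\ge2$ and every $T\ge16$,
\[
R^*_\Phi(K,T)\ge\frac1{81}\sqrt T\exp\Big(\frac{\Lambda(T)}{800}\Big).
\]
The bound holds for mutually independent arms with values in $\{0,1\}$, all but one of which are i.i.d., and even if the learner sees all $KT$ outcomes in advance.
\end{theorem}

The dependent arm is a cascade of clipped moving averages. For $j\ge1$ and a sequence $z=(z_t)_{t\in\mathbb Z}$, put
\[
(A_jz)_t=2^{-j}\sum_{i=2^j}^{2^{j+1}-1}z_{t-i},
\]
and let $\psi_j$ be the projection of $\mathbb R$ onto $[-2\cdot2^{-j/2},\,2\cdot2^{-j/2}]$. Take i.i.d.\ standard Gaussian variables $(\xi_t)_{t\in\mathbb Z}$, a bias $\eta\ge0$ and gains $\eps_1,\dots,\eps_J\in[0,1/50]$. Going from the coarsest scale $j=J$ down to $j=1$, define
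\begin{equation}\label{eq:cascade}
Z^{J+1}_t=\xi_t+\eta,\qquad d^j_t=\eps_j\,\psi_j\big((A_jZ^{j+1})_t\big),\qquad Z^j_t=Z^{j+1}_t+d^j_t,
\end{equation}
and set $X_t=\ind{Z^1_t>0}$. This process is strictly stationary. Denote its mean by $\mu(\eta)$.

\begin{lemma}[Mixing]\label{lem:mixing}
If $1\le j\le J+1$ and $n\ge2^{j+1}-3$, then $(X_t)$ satisfies
$\varphi(n)\le50\big(\sum_{i=j}^J\eps_i^2\big)^{1/2}$.
\end{lemma}

\begin{lemma}[Amplification]\label{lem:amplify}
If $0\le\eta\le\frac12 2^{-J/2}$, then
$\mu(\eta)-\mu(0)\ge\frac\eta5\exp\big(\frac12\sum_{j=1}^J\eps_j\big)$.
\end{lemma}

The mixing coefficients depend on the $\ell^2$ norm of the gains, and the amplification on their $\ell^1$ norm. A bias of order $T^{-1/2}$ cannot be detected reliably in $T$ rounds, yet many small gains turn it into a much larger change of the mean. Clipping makes the influence of the past small for \emph{every} past, as \eqref{eq:phi} requires.

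Finally, assumption \eqref{eq:A} cannot be weakened. This follows from a variant of the frozen arms of \citet{Zadorozhnyi19}.

\begin{proposition}\label{prop:linear}
If $\Phi(n)\ge1/2$ for all $n$, then $R^*_\Phi(K,T)\ge T/16$.
\end{proposition}

\section{Discussion}\label{sec:discussion}

\subsection{The independence regime and the slow regimes}

Theorems~\ref{thm:indep} and~\ref{thm:lower} combine to give the following statement.

\begin{corollary}\label{cor:main}
Under \eqref{eq:A} there are constants $c,C>0$, with $c$ absolute and $C$ depending only on $n_0$ and $\varphi_0$, such that for all $T>K\ge2$,
\[
c\big(\sqrt{KT}+\sqrt Te^{c\Lambda(T)}\big)\le R^*_\Phi(K,T)\le C\big(\sqrt{KT}+\sqrt Te^{C\Lambda(T)}\big).
\]
For an arbitrary rate, $R^*_\Phi(K,T)=O(\sqrt{KT})$ uniformly in $K$ and $T$ if and only if $\sum_j\Phi(2^j)/\sqrt j<\infty$.
\end{corollary}

For the last sentence, note that convergence of the series implies \eqref{eq:A}, and take $K=2$ when it diverges. Evaluating $\Lambda(T)$ and using Proposition~\ref{prop:linear} gives the following regimes.

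\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Rate & Order of $R^*_\Phi(K,T)$\\
\hline
$\Phi(n)\asymp n^{-\alpha}$, any $\alpha>0$ & $\sqrt{KT}$\\
$\Phi(n)\asymp(\log n)^{-\beta}$, $\beta>1/2$ & $\sqrt{KT}$\\
$\Phi(n)\asymp(\log n)^{-1/2}$ & $\sqrt{KT}+\sqrt T\,(\log T)^{\Theta(1)}$\\
$\Phi(n)\asymp(\log n)^{-\beta}$, $0<\beta<1/2$ & $\sqrt{KT}+\sqrt T\exp\big(\Theta((\log T)^{1/2-\beta})\big)$\\
$0<\lim\Phi(n)<1/2$ & $\sqrt{KT}+\sqrt T\exp\big(\Theta(\sqrt{\log T})\big)$\\
$\lim\Phi(n)\ge1/2$ & $T$\\
\hline
\end{tabular}
\end{center}

Since $\Lambda(T)\le2\sqrt{\log_2T}$, for fixed $K$ the growth exponent of the minimax regret is either $1/2$ or $1$. None of the exponents $1-\alpha\in(1/2,1)$ of the $\cC$-mixing theory occurs.

\subsection{Comparison with earlier bounds}

For $\Phi(n)=n^{-\alpha}$ the function $v$ is bounded. On $\cM_\Phi$, Theorem~\ref{thm:dep} therefore removes the term $\Delta^{1-1/\alpha}\log^{1/(2\alpha)}T$ of \citet{Zadorozhnyi19}, and Theorem~\ref{thm:indep} removes both the term $T^{1-\alpha}\log^{1/(2\alpha)}T$ and the logarithm multiplying $\sqrt{KT}$. They also observe that many arms hide the dependence, namely when $K>T^{1-2\alpha}$. By Corollary~\ref{cor:main} this effect persists at logarithmic rates, where it sets in at $K=e^{\Theta(\Lambda(T))}$. There is no conflict with their lower bound, whose arms have $\varphi(n)\ge1/2$ throughout the horizon.

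The construction also limits possible improvements of our other two upper bounds. As shown at the end of Appendix~\ref{app:lower}, it has $\Var(X_1+\dots+X_T)\ge cTe^{\Lambda(T)/400}$, and for $K=2$ it forces regret at least $ce^{\Lambda(T)/400}/\Delta$. Thus the dependence on $\Lambda$ in Theorem~\ref{thm:hoeffding} is optimal up to the constant in the exponent. Moreover, a uniform bound of order $(\log T)/\Delta$ is impossible at the rates $(\log n)^{-\beta}$ with $\beta<1/2$.

\subsection{Relation to the theory of mixing processes}

It is classical that variances grow almost linearly under $\varphi$-mixing. In particular, the doubling argument of \citet{Ibragimov75} bounds the variance of a sum of $n$ terms by $O(n)$ when $\sum_j\varphi(2^j)^{1/2}<\infty$, which covers $(\log n)^{-\beta}$ for $\beta>2$. We start from the same recursion, but estimate many scales jointly instead of one at a time. That the scales should combine in $\ell^2$ is suggested by the criterion for absolute regularity of Gaussian sequences \citep{Ibragimov78}. The maximal inequality in Lemma~\ref{lem:tails} is of a standard type; see \citet{Peligrad85}.

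Processes driven by averages over many scales go back to \citet{Bramson93}, and square-summable influence of the past is the condition in the uniqueness theorem of \citet{Johansson03}. The cascade \eqref{eq:cascade} draws on both ideas. Its layers are composed rather than mixed, so that their gains multiply.

\section{Conclusions}

Under $\varphi$-mixing, the independent-case regret $\sqrt{KT}$ survives far beyond polynomial rates. Once it fails, the term $\sqrt Te^{\Theta(\Lambda(T))}$ is both unavoidable and attainable without knowing the rate. The best constant in the exponent remains open. At the critical rate $a(\log n)^{-1/2}$, it would give the exact power of $\log T$ in the minimax regret.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:hoeffding}}

Fix an arm and write $X_t$ for $X^k_t-\mu_k$, so that $|X_t|\le1$. Let $S(a,b]=\sum_{a<t\le b}X_t$ and $\sigma_n^2=\E S(0,n]^2$. In this subsection $c$ and $C$ denote positive constants which depend only on $\varphi_0$ and may change from line to line.

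\subsubsection{From variances to tails}

\begin{lemma}\label{lem:tails}
Let $w\ge n_0^2$, and suppose that $\sigma_i^2\le wi$ for all $i\le n$. Then for all $t$ and $x\ge0$,
\[
\P\big(|S(t,t+n]|\ge x\mid\cF_t\big)\le2\exp\big(-x^2/(Cwn)\big).
\]
\end{lemma}

\begin{proof}
Fix $1\le p\le n$. Put $\sigma=\sqrt{wp}\ge n_0$ and $M_t=\max_{0\le i\le p}|S(t,t+i]|$. The first $n_0$ terms of a sum contribute at most $\sigma$. Applying Chebyshev's inequality and \eqref{eq:phi} to the other terms gives
\[
\P\big(|S(t,t+i]|\le3\sigma\mid\cF_t\big)\ge1-\tfrac14-\tfrac12=\tfrac14\qquad(t\in\mathbb Z,\ 0\le i\le p).
\]
Use this bound at the first time the partial sum exceeds $7\sigma$ in absolute value. We obtain
\[
\tfrac14\P(M_t>7\sigma)\le\P\big(|S(t,t+p]|>4\sigma\big)\le\tfrac1{16}.
\]
Since $M_t\le\sigma+M_{t+n_0}$, a second use of \eqref{eq:phi} gives $\P(M_t>8\sigma\mid\cF_t)\le3/4$ for all $t$. A partial sum overshoots any level by at most $1\le\sigma$. Restarting at the first passage above $9(r-1)\sigma$, we get by induction $\P(M_t>9r\sigma\mid\cF_t)\le(3/4)^r$. Hence
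\[
\E\big[e^{M_t/(72\sigma)}\mid\cF_t\big]\le1+\sum_{r\ge0}\big(e^{(r+1)/8}-e^{r/8}\big)(3/4)^r\le2.
\]

Now let $1\le y\le\sqrt n$, $r=\lfloor y^2\rfloor$ and $p=\lceil n/r\rceil\le2n/r$, so that $72\sigma\le102\sqrt{wn/r}$. Cut $(t,t+n]$ into $r$ intervals of length at most $p$. Successive conditioning and Markov's inequality give
\[
\P\big(|S(t,t+n]|\ge102\,y\sqrt{wn}\mid\cF_t\big)\le2^re^{-y\sqrt r}\le(2/e)^r\le e^{-y^2/7}.
\]
For $y>\sqrt n$ this probability is zero, and for $y<1$ we have $2e^{-y^2/7}>1$.
\end{proof}

\subsubsection{The doubling recursion}

For $j\ge0$ define
\[
w_j=\max\Big\{n_0^2,\ \max_{0\le i\le j}2^{-i}\sigma_{2^i}^2\Big\},\qquad s_j=\sqrt{2^jw_j},\qquad\rho_j=s_j^{-2}\,\E\big[S(-2^j,0]\,S(0,2^j]\big].
\]
Then $w_0=n_0^2$ and $|\rho_j|\le1$. The identity $\sigma_{2^{j+1}}^2=2\sigma_{2^j}^2+2\rho_js_j^2$ yields
\begin{equation}\label{eq:recursion}
w_{j+1}\le w_j(1+\rho_j^+),\qquad\text{where }\rho_j^+=\max\{\rho_j,0\}.
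\end{equation}
If $n<2^{j+1}$, the binary expansion of $n$ gives $\sigma_n\le\sqrt{w_j}\sum_{i\ge0:\,2^i\le n}2^{i/2}$. Together with Lemma~\ref{lem:tails}, this shows that
\begin{equation}\label{eq:moments}
\sigma_n^2\le12w_jn\quad\text{and}\quad\|S(0,n]\|_8\le C\sqrt{w_jn}\qquad(n<2^{j+1}).
\end{equation}
The main step is the following estimate, which is proved below.

\begin{proposition}\label{prop:scales}
There is $J_0\ge4$, depending only on $\varphi_0$, such that for every power of two $J\ge\max\{J_0,2\log_2n_0\}$,
\[
\sum_{J\le j<2J}\rho_j^+\le C\big(\sqrt J\,\Phi(2^{J/2})+J^{-1/5}\big).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:hoeffding}]
Let $J_1$ be the smallest power of two allowed in the proposition. By \eqref{eq:recursion}, $w_j\le2^{J_1}n_0^2\le Cn_0^6$ for $j\le J_1$. For larger $j$, sum the proposition over the powers of two $J$ with $J_1\le J<j$. The terms $J^{-1/5}$ have a bounded sum, and by monotonicity
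\[
\sqrt J\,\Phi(2^{J/2})\le4\sum_{J/4<i\le J/2}\Phi(2^i)/\sqrt i .
\]
Thus \eqref{eq:recursion} gives $w_j\le Cn_0^6e^{C\Lambda(2^j)}$ for all $j$. Apply Lemma~\ref{lem:tails} with $w=12w_j$ and $j=\lfloor\log_2n\rfloor$.
\end{proof}

\subsubsection{Distant scales are almost independent}

Fix $J$ as in Proposition~\ref{prop:scales} and let $g=2^{J/2}\ge n_0$. Let $X'$ be an independent copy of $X$, with sums $S'$. For $J\le j<2J$ set
\[
W_j=s_j^{-2}S(-2^j,0]\,S(g,g+2^j],\qquad W'_j=s_j^{-2}S(-2^j,0]\,S'(g,g+2^j].
\]
Translating a block by $h$ changes its sum by the difference of two sums of length $h$. So \eqref{eq:moments} and H\"older's inequality give
\begin{equation}\label{eq:W}
\|W_j\|_4+\|W'_j\|_4\le C,\qquad\E W'_j=0,\qquad|\E W_j-\rho_j|\le C2^{-J/4}.
\end{equation}
The total variation distance $d_{\rm TV}$ between the joint law of a past and a future and the product of their laws is the $\beta$-mixing coefficient. It is at most the $\varphi$-mixing coefficient \citep[(1.11)]{Bradley05}. Therefore
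\begin{equation}\label{eq:TV}
d_{\rm TV}\big((W_j)_{J\le j<2J},\,(W'_j)_{J\le j<2J}\big)\le\Phi(g)\le1/2.
\end{equation}

We also need that the maximal correlation between $\mathcal A=\sigma(X_t:t\le0)$ and $\mathcal B=\sigma(X_t:t\ge n_0)$ is at most $\varrho:=\sqrt{2\varphi_0}<1$. We recall the standard argument. The operator $\Pi f=\E[\E[f\mid\mathcal A]\mid\mathcal B]$ is positive and self-adjoint on $L^2(\mathcal B)$, and \eqref{eq:phi} implies $\osc(\Pi f)\le2\varphi_0\osc(f)$ for the essential oscillation. For bounded centred $f$ with $\|f\|_2=1$, the spectral theorem and Jensen's inequality give
\[
\|\E[f\mid\mathcal A]\|_2^{2r}=\langle\Pi f,f\rangle^r\le\langle\Pi^rf,f\rangle\le(2\varphi_0)^r\osc(f).
\]
Take $r$-th roots, let $r\to\infty$, and use the density of bounded functions. By the Cs\'aki--Fischer theorem \citep[Section~5]{Bradley05}, the maximal correlation of the join of independent pairs of $\sigma$-fields is the largest of their maximal correlations. Hence the bound $\varrho$ also holds for the stationary process $(X,X')$. It applies to complex-valued functions as well \citep[(1.19)]{Bradley05}.

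From now on $(Y_j)$ stands for either $(W_j)$ or $(W'_j)$.

\begin{lemma}\label{lem:decouple}
There is $q\in(0,1)$, depending only on $\varphi_0$, with the following property. Let $J\le i\le i+d<2J$. Let $F$ be a square-integrable complex function of $(Y_j)_{j\le i}$, and let $G$ be a complex function of $(Y_j)_{j\ge i+d}$ which is $2$-Lipschitz for the $\ell^1$ norm. Then
\[
|\E[FG]-\E F\,\E G|\le Cq^d\,\|F\|_2\,(1+\|G\|_2).
\]
\end{lemma}

\begin{proof}
We may assume $\E F=0$. We may also assume $d\ge4$, since otherwise the Cauchy--Schwarz inequality suffices. Let $p=\lfloor d/2\rfloor$. For $0\le r<2^p$, obtain $F_r$ and $G_r$ from $F$ and $G$ by translating $(X,X')$ by $r2^{i+2}$.

The variable $F$ depends only on times in $(-2^i,2^{i+1}]$, so its successive translates depend on windows more than $2^i\ge n_0$ apart. Consequently $\|\sum_{r<2N}F_r\|_2^2\le2(1+\varrho)\|\sum_{r<N}F_r\|_2^2$. The average $\bar F=2^{-p}\sum_{r<2^p}F_r$ thus satisfies
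\[
\|\bar F\|_2\le\Big(\frac{1+\varrho}2\Big)^{p/2}\|F\|_2 .
\]
The translations have size $h\le2^{i+2+p}\le2^{i+d}$. By \eqref{eq:moments} and H\"older's inequality, such a translation changes $Y_j$ by at most $C\sqrt{h2^{-j}}$ in $L^2$ when $j\ge i+d$. Summing over $j$ gives $\|G_r-G\|_2\le C2^{-d/4}$. Finally, by stationarity,
\[
\E[FG]=2^{-p}\sum_{r<2^p}\E[F_rG_r]=\E[\bar FG]+2^{-p}\sum_{r<2^p}\E[F_r(G_r-G)].
\]
Apply the Cauchy--Schwarz inequality to each term.
\end{proof}

In particular $|\Cov(Y_i,Y_j)|\le Cq^{|i-j|}$. For every set $D$ of scales we therefore have
\begin{equation}\label{eq:varY}
\Var\Big(\sum_{j\in D}Y_j\Big)\le C|D|.
\end{equation}

\subsubsection{Proof of Proposition~\ref{prop:scales}}

Cut $\{J,\dots,2J-1\}$ into consecutive intervals of length $L=\lceil J^{1/10}\rceil$, the last possibly shorter. Keep either the odd-numbered or the even-numbered intervals, and within them keep only the scales with $\E W_j>0$. Call the resulting sets $D_1,\dots,D_N$, and let $M=\sum_a\sum_{j\in D_a}\E W_j$. By \eqref{eq:W}, it suffices to prove for both parities that
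\begin{equation}\label{eq:goal}
M\le C\big(\sqrt J\,\Phi(g)+J^{-1/5}\big).
\end{equation}
Assume $M>0$.

\emph{A rough bound.} The sums of $W_j$ and of $W'_j$ over $\bigcup_aD_a$ have means $M$ and $0$, and variances at most $CJ$. By Chebyshev's inequality, their probabilities of exceeding $M/2$ differ by at least $1-CJ/M^2$. By \eqref{eq:TV} this difference is at most $1/2$. So $M\le C_1\sqrt J$ for a constant $C_1\ge1$. Put $\lambda=1/(C_1\sqrt J)$, so that $\lambda M\le1$.

\emph{A test function.} Let $\chi(x)$ be the arcsine of the projection of $x$ onto $[-1/2,1/2]$. Then $\chi$ is $2$-Lipschitz, $|\chi|\le\pi/6$, and $|\sin\chi(x)-x|\le8x^4$. Define
\[
\zeta_a=\lambda\sum_{j\in D_a}Y_j,\qquad z_a=\E e^{\mathrm i\chi(\zeta_a)},\qquad\Psi(Y)=\im\prod_{a=1}^Ne^{\mathrm i\chi(\zeta_a)}.
\]
Since $|\Psi|\le1$, \eqref{eq:TV} gives
\begin{equation}\label{eq:test}
\E\Psi(W)-\E\Psi(W')\le2\Phi(g).
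\end{equation}
The sets $D_a$ are at least $L$ apart. Splitting off one factor at a time with Lemma~\ref{lem:decouple} gives
\begin{equation}\label{eq:factor}
\Big|\E\Psi(Y)-\im\prod_az_a\Big|\le CJq^L\le CJ^{-7/10}.
\end{equation}

\emph{The modulus of the product.} By \eqref{eq:varY},
\[
1\ge|z_a|\ge\E\cos\big(\chi(\zeta_a)-\E\chi(\zeta_a)\big)\ge1-\tfrac12\Var\chi(\zeta_a)\ge1-C|D_a|/J.
\]
As $|D_a|\le L$ and $\sum_a|D_a|\le J$, we get $c\le\prod_a|z_a|\le1$ when $J_0$ is large enough.

\emph{The argument of the product.} We have $\re z_a\ge\sqrt3/2$. Let $\alpha_a\in(-\pi/2,\pi/2)$ be the argument of $z_a$. From $|\sin\alpha_a|\le|\alpha_a|\le|\tan\alpha_a|$ we see that $\alpha_a$ equals $\im z_a$ times a factor in $[1,6/5]$. Moreover, by \eqref{eq:W},
\[
\delta:=\sum_a|\im z_a-\E\zeta_a|\le8\sum_a\E\zeta_a^4\le C\lambda^4\sum_a|D_a|^4\le CL^3/J\le CJ^{-7/10}.
\]
Take $J_0$ so large that $\delta\le1/4$.

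For $Y=W'$ all $\E\zeta_a$ vanish, so $|\im\prod_az_a|\le\sum_a|\alpha_a|\le\frac65\delta$. For $Y=W$ the numbers $\E\zeta_a$ are non-negative and sum to $\lambda M\le1$. Hence
\[
-\frac\pi2\le\lambda M-\tfrac65\delta\le\sum_a\alpha_a\le\tfrac65(\lambda M+\delta)\le\frac\pi2 .
\]
It follows that $\sin(\sum_a\alpha_a)\ge\lambda M/2-\frac65\delta$, and so $\im\prod_az_a\ge c\lambda M-\frac65\delta$.

Combining the two cases with \eqref{eq:test} and \eqref{eq:factor} yields $\lambda M\le C(\Phi(g)+J^{-7/10})$. This is \eqref{eq:goal}. \qed

\subsection{Proofs of Theorems~\ref{thm:dep} and~\ref{thm:indep}}

In this subsection $C$ denotes absolute constants. Put $v=v(T)$ and $u=1+v/m$. Let $e_{k,\ell}=|\hat\mu_{k,\ell}-\mu_k|/\theta_\ell$ if the algorithm computes this estimate, and $e_{k,\ell}=0$ otherwise. In particular $e_{k,0}=0$.

\emph{Estimation errors.} We claim that for $x>0$,
\begin{equation}\label{eq:errors}
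\P(e_{k,\ell}\ge x)\le4\exp\big(-\kappa_\ell x^2/(4u)\big).
\end{equation}
Condition on the event that the batch producing $\hat\mu_{k,\ell}$ uses a given set of arms and occupies a given interval $(t,t+n]\subset[T]$. Then $n\ge mT_\ell$. This event is determined by $\cF_t$ and by internal randomness independent of the arms, so Theorem~\ref{thm:hoeffding} applies. It shows that the average $\bar X$ of all $n$ outcomes of arm $k$ in the interval, observed or not, satisfies $|\bar X-\mu_k|\ge x\theta_\ell/2$ with probability at most $2\exp(-m\kappa_\ell x^2/(4v))$.

Given these $n$ outcomes, $\hat\mu_{k,\ell}$ is the mean of at least $T_\ell$ of them, drawn uniformly without replacement. By \citet[Section~6]{Hoeffding63}, $|\hat\mu_{k,\ell}-\bar X|\ge x\theta_\ell/2$ has probability at most $2\exp(-\kappa_\ell x^2/2)$. This proves \eqref{eq:errors}.

\emph{A pathwise bound.} Fix an optimal arm $\star$, and set
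\[
H_{k,\ell}=2+e_{k,\ell},\qquad H_\ell=\max_kH_{k,\ell},\qquad D=\sum_\ell\theta_\ell(e_{\star,\ell}-1)^+.
\]
The index of $\star$ is always at least $\mu_\star-D$. While arm $k$ has level $\ell$, its index is a multiple of $\theta_\ell$ and is at most $\mu_k+H_{k,\ell}\theta_\ell$.

Label each batch by the pair $(\nu,\ell)$ selected at its start. No label occurs twice. Indeed, after that batch no arm has index at least $\nu$ and level at most $\ell$, and this persists because indices never increase and levels never decrease.

Fix $\gamma\ge0$, and call arm $k$ \emph{costly} if $\Delta_k>\gamma+2D$. If a costly arm $k$ belongs to batch $(\nu,\ell)$, then $\mu_\star-D\le\nu\le\mu_k+H_{k,\ell}\theta_\ell$. Since $D<\Delta_k/2$, this implies
\[
\gamma<\Delta_k\le2H_{k,\ell}\theta_\ell\qquad\text{and}\qquad|\nu-\mu_\star|\le H_\ell\theta_\ell .
\]
For each $\ell$, at most $2H_\ell+1\le3H_\ell$ batches therefore contain a costly arm. Each arm belongs to at most one batch per level. Beyond $T_{\ell+1}$ pulls for each of its arms, a batch contains at most $(m-1)T_{\ell+1}$ further pulls. Altogether,
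\begin{equation}\label{eq:pathwise}
\begin{split}
\sum_{t=1}^T\Delta_{I_t}\le(\gamma+2D)T+\sum_{\ell\ge0}T_{\ell+1}\Big[&\sum_k\Delta_k\ind{\gamma<\Delta_k\le2H_{k,\ell}\theta_\ell}\\
&+6(m-1)\theta_\ell H_\ell^2\,\ind{\gamma\le2H_\ell\theta_\ell}\Big].
\end{split}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
Take $\gamma=0$. Only levels $1\le\ell\le T$ can produce estimates, so \eqref{eq:errors} shows that all $e_{k,\ell}$ are at most $1$ with probability at least $1-4/T$. On this event $D=0$ and $H_{k,\ell}\le3$. Since $m=1$, the right-hand side of \eqref{eq:pathwise} is at most
\[
\sum_{k:\Delta_k>0}\Delta_k\sum_{\ell:\,\theta_\ell\ge\Delta_k/6}T_{\ell+1}\le Cv\log T\sum_{k:\Delta_k>0}\frac1{\Delta_k}.
\]
The complementary event contributes at most $4\max_k\Delta_k$, which is absorbed in this bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
Take $\gamma=\sqrt{K/T}$, so that $\kappa_\ell=\max\{1,\theta_\ell/\gamma\}^{1/2}$. By \eqref{eq:errors} and the inequality $(x-1)^+\le x^6$,
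\[
\E D\le Cu^3\sum_\ell\theta_\ell\kappa_\ell^{-3}\le Cu^3\gamma.
\]
Also $\E H_{k,\ell}^4\le Cu^2$ and $\E H_\ell^4\le(\sum_k\E H_{k,\ell}^8)^{1/2}\le Cu^2\sqrt K$. For $H\ge1$ we have $\ind{\gamma\le2H\theta_\ell}\le4H^2\min\{1,\theta_\ell^2/\gamma^2\}$. As $m-1\le\sqrt K$, the bracket in \eqref{eq:pathwise} has expectation at most $Cu^2K\theta_\ell\min\{1,\theta_\ell^2/\gamma^2\}$. Furthermore,
\[
\sum_\ell T_{\ell+1}\theta_\ell\min\{1,\theta_\ell^2/\gamma^2\}\le8\sum_{\theta_\ell\ge\gamma}(\gamma\theta_\ell)^{-1/2}+8\sum_{\theta_\ell<\gamma}\theta_\ell\gamma^{-2}\le C/\gamma .
\]
Thus $R(T)\le Cu^3(\gamma T+K/\gamma)\le Cu^3\sqrt{KT}$. To finish, note that $u^3\sqrt K\le4(\sqrt K+v^3)$.
\end{proof}

\subsection{Proofs of the lower bounds}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:mixing}]
The layers $1,\dots,j-1$ together look back at most $\sum_{i=1}^{j-1}2^{i+1}=2^{j+1}-4$ steps. Hence $(X_t)_{t\ge n}$ is a function of $(Z^j_t)_{t\ge1}$, whereas $(X_t)_{t\le0}$ is a function of $\omega=(\xi_t)_{t\le0}$. Let $Q_\omega$ be the law of $(Z^j_t)_{t\ge1}$ given $\omega$. The unconditional law is a mixture of these laws, so it suffices to bound $d_{\rm TV}(Q_\omega,Q_{\tilde\omega})$ for any two pasts. For $j=J+1$ the laws coincide, so let $j\le J$.

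We have $Z^j_t=\xi_t+\eta+\sum_{i\ge j}d^i_t$, and each $d^i_t$ depends only on $(\xi_s)_{s<t}$. For a fixed past, a trajectory $z=(z_t)_{t\ge1}$ of $Z^j$ therefore determines $(\xi_t)_{t\ge1}$ recursively. Under $Q_\omega$, the conditional law of $Z^j_t$ given $z_1,\dots,z_{t-1}$ is Gaussian with mean $\eta+\sum_{i\ge j}d^i_t$ and variance one.

Evaluate the cascade along the \emph{same} trajectory $z$ with the two pasts $\omega$ and $\tilde\omega$, and put $\delta^i_t=|d^i_t-\tilde d^i_t|$. We claim that
\begin{equation}\label{eq:delta}
\delta^i_t\le16\,\eps_i\min\{2^{-i/2},\,2^{i/2}/t\}\qquad(j\le i\le J,\ t\ge1).
\end{equation}
Clipping always gives $\delta^i_t\le4\eps_i2^{-i/2}$, which settles the case $t\le2^{i+2}$. For larger $t$ we use induction on $t$. The times $s$ in the average $(A_iZ^{i+1})_t$ satisfy $t/2<s<t$. At those times $Z^{i+1}_s=z_s-\sum_{l=j}^id^l_s$, and likewise for the other past. Since $\psi_i$ is $1$-Lipschitz,
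\[
\delta^i_t\le\eps_i\max_{t/2<s<t}\sum_{l=j}^i\delta^l_s\le\frac{32\,\eps_i}t\sum_{l=j}^i\eps_l2^{l/2}\le\frac{32\cdot4}{50}\cdot\frac{\eps_i2^{i/2}}t .
\]
This proves \eqref{eq:delta}.

For $2^r\le t<2^{r+1}$ it follows that $\sum_{i\ge j}\delta^i_t\le16\cdot2^{-r/2}\sum_{i\ge j}\eps_i2^{-|i-r|/2}$. As $\sum_{l\in\mathbb Z}2^{-|l|/2}<6$, Young's convolution inequality gives, for every $z$,
\[
\sum_{t\ge1}\Big(\sum_{i\ge j}\delta^i_t\Big)^2\le96^2\sum_{i\ge j}\eps_i^2 .
\]
By the chain rule, the Kullback--Leibler divergence between $Q_\omega$ and $Q_{\tilde\omega}$ over any finite horizon is at most half the right-hand side. Pinsker's inequality and a passage to the limit in the horizon give $d_{\rm TV}(Q_\omega,Q_{\tilde\omega})\le48(\sum_{i\ge j}\eps_i^2)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:amplify}]
Run the cascade with biases $\eta$ and $0$ on the same noise, and let $h^j=Z^j(\eta)-Z^j(0)$. Then $h^{J+1}=\eta$. Because $A_j$ and $\psi_j$ are monotone, $h^j\ge h^{j+1}\ge0$. For either bias and $0\le j\le J$,
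\begin{equation}\label{eq:drift}
|Z^{j+1}_t-\xi_t|\le\eta+\sum_{i>j}2\eps_i2^{-i/2}\le2^{-j/2}.
\end{equation}

Fix $t$ and $1\le j\le J$. The variable $2^{j/2}(A_j\xi)_t$ is standard Gaussian, so the event $E=\{|(A_j\xi)_t|\le2^{-j/2}\}$ has probability at least $2/3$. On $E$, by \eqref{eq:drift}, neither run is clipped in layer $j$ at time $t$. Hence
\[
h^j_t\ge h^{j+1}_t+\eps_j\mathbf 1_E\,(A_jh^{j+1})_t .
\]
The difference $h^{j+1}_s=\eta+\sum_{i>j}(d^i_s(\eta)-d^i_s(0))$ depends only on the noise up to time $s-2^{j+1}$. The event $E$ depends only on the noise after time $t-2^{j+1}$. So $E$ is independent of $(A_jh^{j+1})_t$, and stationarity gives
\[
\E h^j_0\ge(1+\tfrac23\eps_j)\,\E h^{j+1}_0\ge e^{\eps_j/2}\,\E h^{j+1}_0 .
\]
Therefore $\E h^1_0\ge\eta\exp(\frac12\sum_j\eps_j)$.

Finally, $Z^1_0-\xi_0$ is independent of $\xi_0$, and it lies in $[-1,1]$ by \eqref{eq:drift}. The mean of $X_0$ is thus the expectation of the Gaussian distribution function at $Z^1_0-\xi_0$. The Gaussian density exceeds $1/5$ on $[-1,1]$, so $\mu(\eta)-\mu(0)\ge\E h^1_0/5$.
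\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Choice of the gains.} Let $p\ge0$ be the largest integer with $2^{p+2}\le\log_2T$, and let $J=2^{p+1}-1$. Then $2^{J+2}\le T$. Put $b_r=\Phi(2^{2^{r+2}})$ for $0\le r\le p$, put $b_{p+1}=0$, and define
\[
\eps_j=\tfrac1{50}\,2^{-r/2}(b_r-b_{r+1})\qquad\text{for }2^r\le j<2^{r+1},\quad0\le r\le p.
\]
Given $n\ge1$, let $j\le J+1$ be the largest integer with $2^{j+1}-3\le n$. If $j=J+1$, then $\varphi(n)=0$ by Lemma~\ref{lem:mixing}. Otherwise choose $r$ with $2^r\le j<2^{r+1}$. Then $n<2^{j+2}\le2^{2^{r+2}}$, and the same lemma gives
\[
\varphi(n)\le\Big(\sum_{l=r}^p(b_l-b_{l+1})^2\Big)^{1/2}\le b_r\le\Phi(n).
\]
So the cascade has the required mixing rate for every bias.

Summation by parts shows that $50\sum_j\eps_j=\sum_r2^{r/2}(b_r-b_{r+1})\ge\frac14\sum_r2^{r/2}b_r$. Grouping the terms of \eqref{eq:Lambda} according to $2^{r+2}\le j<2^{r+3}$ shows that $\Lambda(T)\le3+2\sum_r2^{r/2}b_r$. Hence $\sum_j\eps_j\ge(\Lambda(T)-3)/400$. Take $\eta=1/(2\sqrt T)$. Lemma~\ref{lem:amplify} applies and yields
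\begin{equation}\label{eq:gap}
\Delta:=\frac{\mu(\eta)-\mu(0)}2\ge\frac1{20\sqrt T}\exp\Big(\frac{\Lambda(T)-3}{800}\Big).
\end{equation}

\emph{Two bandits.} Under $\P_0$ the first arm is the cascade with bias $0$, and under $\P_1$ it is the cascade with bias $\eta$. In both, the remaining arms are independent i.i.d.\ Bernoulli sequences with mean $\mu(0)+\Delta$. Both bandits belong to $\cM_\Phi$.

The outcomes $X_1,\dots,X_T$ of the first arm are the same function, in both bandits, of at most $2T$ of the independent Gaussian variables $Z^{J+1}_s$. The two laws of all $KT$ outcomes therefore have Kullback--Leibler divergence at most $T\eta^2=1/4$, and total variation distance at most $1/2$. For any strategy the two regrets add up to
\[
\Delta\sum_{t=1}^T\big(\P_0(I_t=1)+\P_1(I_t\ne1)\big)\ge\Delta T/2 .
\]
One of them is at least $\Delta T/4$. The theorem follows from \eqref{eq:gap} and $e^{-3/800}\ge80/81$.
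\end{proof}

We now verify the two further claims made in Section~\ref{sec:discussion}. First, \eqref{eq:gap} gives $\Delta T/4\ge ce^{\Lambda(T)/400}/\Delta$. Second, the likelihood ratio of the Gaussian variables above has variance at most $e^{2T\eta^2}-1<1$ under $\P_0$. Its covariance with $X_1+\dots+X_T$ equals $2\Delta T$. By the Cauchy--Schwarz inequality, this sum has variance at least $4\Delta^2T^2\ge cTe^{\Lambda(T)/400}$ under $\P_0$.

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Let arms $2,\dots,K$ be identically $1/2$. Let arm $1$ be constant in time, with its value uniform on $\{0,1/2\}$ in one bandit and uniform on $\{1/2,1\}$ in the other. In both cases $\varphi(n)=1/2$ for all $n$, and the non-zero gaps equal $1/4$. In either bandit, all outcomes equal $1/2$ with probability $1/2$, and on that event the actions have the same law. Each action is suboptimal in one of the two bandits. The two regrets therefore add up to at least $T/8$.
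\end{proof}

\end{document}
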